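\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\dxh}{\dot{\widehat{x}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\osc}{osc}

\title[Optimal regularity of risk averse Kalman filters]{Optimal time regularity of risk averse deterministic Kalman filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Risk averse Kalman filters minimize the entropic risk, or the maximum, of a family of energies. For square integrable outputs Kunisch and Schr\"oder proved that the entropic estimators lie in $W^{1,1}$ and that the worst case estimator lies in $L^\infty$. For known output covariance we show that all of them lie in $H^1$, with a bound independent of the risk aversion and of the number of parameters, and that the worst case estimator is the strong $H^1$ limit of the entropic ones. For uncertain output covariance such a bound holds for outputs of bounded variation, and it fails for H\"older continuous outputs. The space $H^1$ cannot be replaced by $W^{1,p}$ with $p>2$, even for smooth outputs.
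\end{abstract}

\maketitle

\section{Introduction}

We study state estimators for the uncertain system
\begin{equation*}
\begin{aligned}
\dot x(t)&=A_\sigma x(t)+Bv(t),\qquad x(0)=x_0+\eta,\\
y(t)&=Cx(t)+\mu(t),\qquad t\in(0,T).
\end{aligned}
\end{equation*}
Only the output $y$ is observed. The disturbances $\eta\in\R^n$, $v\in L^2(0,T;\R^m)$, and $\mu\in L^2(0,T;\R^r)$ are deterministic, and their sizes are described by covariance matrices $\Gamma_\sigma$, $R_\sigma$, and $Q_\sigma$. The unknown parameter $\sigma$ takes one of $N$ values.

For a fixed parameter the Kalman--Bucy filter \cite{KalB61} minimizes a quadratic energy at each time \cite{Mor68,Wil04}. Kunisch and Schr\"oder treat an unknown parameter by minimizing the expectation of this energy \cite{KunSc25a}, its entropic risk with risk aversion $\theta\in(0,\infty)$, or its maximum \cite{KunSc25}. The resulting estimators are denoted by $\xh_0$, $\xh_\theta$, and $\xh_\infty$. A related minimax estimator in discrete time appears in \cite{KjeRa21}. As the minimization is carried out separately for each $t$, it is not evident that the estimators are regular trajectories. The regularity theorem \cite[Thm.~3.12]{KunSc25} states that $y\in L^{2p}$ implies $\xh_\theta\in W^{1,p}$ for finite $\theta$. For the worst case estimator it is shown that $\xh_\infty\in L^\infty$ and that $\xh_\theta\to\xh_\infty$ pointwise and in $L^p$, $p<\infty$, see \cite[Sec.~4]{KunSc25}.

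Our main result is the estimate
\begin{equation}\label{eq:intro}
\sup_{\theta\in[0,\infty]}\|\xh_\theta\|_{H^1}\le c\,\big(\|x_0\|+\|y\|_{L^2}\big),
\end{equation}
with $c$ independent of $N$. It holds for uncertain $A$, $\Gamma$, and $R$ whenever $Q$ is known, as it is in all experiments of \cite{KunSc25}. Thus the worst case estimator has the same $H^1$ regularity as the classical Kalman filter. In this setting we also prove that $\xh_\theta\to\xh_\infty$ strongly in $H^1$, we characterize the derivative of $\xh_\infty$, and for finite $\theta$ and $p\ge2$ we weaken the hypothesis $y\in L^{2p}$ to $y\in L^p$. For uncertain $Q$ we obtain a uniform $H^1$ bound if $y$ has bounded variation, and uniform fractional Sobolev bounds for rougher outputs. Two examples show that the exponents are optimal and that the distinction between known and uncertain $Q$ is necessary.

The difficulty is that the gradients of the maximal energies need not be affinely independent or of constant rank. Without such a condition, solutions of strongly convex parametric programs with smooth data can fail to be Lipschitz continuous. This is shown by Robinson's example \cite{Rob82}, and by the center of the smallest ball containing moving points \cite{BerEtAl06}. Our examples realize the same degeneracy with Kalman filters. For twice differentiable data, H\"older continuity, calmness, and directional differentiability are known, see \cite{Dem93} and the survey \cite{MesAlCo23}. Closest to our argument is the work of Ross and Witt Nystr\"om \cite{RosWi18}, who prove almost everywhere differentiability of the minimizer for objectives that are jointly semiconvex and strongly convex in the state. Their inequality (2.10) and Lemma~12 bound the squared increment of the minimizer in terms of the increment of a subgradient of the optimal value. Lemma~\ref{lem:two} below is a counterpart of that bound. Our energies need not be semiconvex, or even Lipschitz continuous, in time. We use instead that the rough part of their time derivative does not depend on $\sigma$ when $Q$ is known. Strong convergence requires a further argument, which excludes concentration of $\|\dxh_\theta\|^2$ at the times where the maximal energies switch.

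\section{Kalman filtering for uncertain systems}

We first recall the setting of \cite{KunSc25}. Vectors carry the Euclidean norm, matrices the spectral norm, and $\|x\|_M^2=x^\top Mx$. Function spaces are taken over $(0,T)$, and $\nabla$ is the gradient with respect to the state. For $0<\nu<1$ the space $H^\nu$ has the squared seminorm $\iint\|f(t)-f(s)\|^2|t-s|^{-1-2\nu}\dd s\dd t$.

\subsection{The energies}
Let $(A_k,\Gamma_k,R_k,Q_k)$, $k=1,\dots,N$, be the possible matrices, with $\Gamma_k,R_k,Q_k$ symmetric and positive definite. We fix an everywhere defined representative of $y\in L^2$ and denote its total variation by $\TV(y)\in[0,\infty]$. The $k$-th Kalman filter $z_k$ and its positive definite covariance $\Pi_k$ solve
\begin{equation}\label{eq:KF}
\begin{aligned}
\dot z_k&=A_kz_k+\Pi_kC^\top Q_k^{-1}(y-Cz_k), & z_k(0)&=x_0,\\
\dot\Pi_k&=A_k\Pi_k+\Pi_kA_k^\top-\Pi_kC^\top Q_k^{-1}C\Pi_k+BR_kB^\top, & \Pi_k(0)&=\Gamma_k.
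\end{aligned}
\end{equation}
With $P_k=\Pi_k^{-1}$ the associated energy is
\begin{equation*}
\V_k(t,x)=\|x-z_k(t)\|_{P_k(t)}^2+\int_0^t\|y-Cz_k\|_{Q_k^{-1}}^2\dd s .
\end{equation*}
It is the least value of $\|\eta\|^2_{\Gamma_k^{-1}}+\int_0^t(\|v\|^2_{R_k^{-1}}+\|\mu\|^2_{Q_k^{-1}})\dd s$ among the disturbances for which the $k$-th system has output $y$ and state $x$ at time $t$, see \cite[Sec.~2.2]{KunSc25}. Since $\V_k$ is a polynomial in $x$ with absolutely continuous coefficients, the chain rule applies along absolutely continuous curves.

Let $\kappa$ bound the norms of $A_k,B,C,R_k,\Gamma_k,\Gamma_k^{-1},Q_k^{-1}$ for all $k$. Throughout, $c$ denotes constants that depend only on $\kappa$ and $T$. We set
\begin{equation*}
D=\|x_0\|+\|y\|_{L^2},\qquad \omega(t)=D+\|y(t)\|,\qquad \delta=\max_k\|Q_k^{-1}-Q_1^{-1}\|\le2\kappa .
\end{equation*}
Thus $\delta=0$ means that $Q$ is known. In that case all terms with the factor $\delta$ are to be omitted. Define
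\begin{equation*}
\begin{aligned}
u(t,x)&=\|y(t)-Cx\|^2_{Q_1^{-1}},\\
g_k(t,x)&=-\langle\nabla\V_k(t,x),A_kx\rangle-\tfrac14\|B^\top\nabla\V_k(t,x)\|_{R_k}^2\\
&\qquad+\langle y(t)-Cx,(Q_k^{-1}-Q_1^{-1})(y(t)-Cx)\rangle .
\end{aligned}
\end{equation*}
Let $\Delta\subset\R^N$ be the set of probability vectors. A subscript $w\in\Delta$ indicates an average, as in $\V_w=\sum_kw_k\V_k$, $g_w$, and $P_w$. The minimizer of $\V_w(t,\cdot)$ is
\begin{equation*}
\xi(t,w)=P_w(t)^{-1}\sum_{k=1}^Nw_kP_k(t)z_k(t).
\end{equation*}
The following lemma contains Mortensen's Hamilton--Jacobi equation \cite{Mor68} and some elementary bounds. It is verified in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:basic}
For almost all $t$ and all $x$ we have $\partial_t\V_k=u+g_k$. There are $\lambda>0$, depending only on $\kappa$ and $T$, and a closed ball $\mathcal B$ of radius $cD$ about the origin such that $\lambda\Id\le P_k(t)\le c\,\Id$ and $\xi(t,w)\in\mathcal B$ for all $k,t,w$. For $x\in\mathcal B$ and $s\le t$,
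\begin{gather}
|u(t,x)|\le c\,\omega(t)^2,\qquad |g_k(t,x)|\le c\,(D^2+\delta\|y(t)\|^2),\label{eq:b0}\\
\|\nabla u(t,x)\|+\|\nabla g_k(t,x)\|\le c\,\omega(t),\label{eq:b1}\\
|g_k(t,x)-g_k(s,x)|\le c\int_s^t\omega^2\dd\tau+c\,\delta\,(\omega(s)+\omega(t))\|y(t)-y(s)\|.\label{eq:b2}
\end{gather}
\end{lemma}

\subsection{Minimizing the risk of the energy}
The estimators $\xh_0(t)$, $\xh_\theta(t)$ with $\theta\in(0,\infty)$, and $\xh_\infty(t)$ are the minimizers of the strongly convex functions
\begin{equation*}
\frac1N\sum_{k=1}^N\V_k(t,\cdot),\qquad \frac1\theta\ln\Big(\frac1N\sum_{k=1}^Ne^{\theta\V_k(t,\cdot)}\Big),\qquad \max_k\V_k(t,\cdot),
\end{equation*}
respectively. For $\theta\in[0,\infty)$ define $w^\theta(t)\in\Delta$ by
\begin{equation*}
w_k^\theta(t)=\frac{e^{\theta\V_k(t,\xh_\theta(t))}}{\sum_je^{\theta\V_j(t,\xh_\theta(t))}} .
\end{equation*}
Let $I(t)$ be the set of indices that maximize $\V_k(t,\xh_\infty(t))$. By the optimality condition \cite[Thm.~3.6]{KunSc25} the polytope of multipliers
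\begin{equation*}
M(t)=\{\beta\in\Delta:\ \beta_k=0\text{ for }k\notin I(t),\ \nabla\V_\beta(t,\xh_\infty(t))=0\}
\end{equation*}
is nonempty. Let $w^\infty(t)$ be the unique maximizer over $M(t)$ of the entropy $S(w)=-\sum_kw_k\ln w_k\in[0,\ln N]$. Then $\xh_\theta(t)=\xi(t,w^\theta(t))$ for all $\theta\in[0,\infty]$, and $\xh_\infty(t)=\xi(t,\beta)$ for all $\beta\in M(t)$. For every $w\in\Delta$ the Gibbs variational principle and the definition of $I(t)$ give
\begin{equation}\label{eq:gibbs}
\begin{aligned}
(\V_w-\V_{w^\theta(t)})(t,\xh_\theta(t))&\le\theta^{-1}\big(S(w^\theta(t))-S(w)\big), &&\theta\in(0,\infty),\\
(\V_w-\V_\beta)(t,\xh_\infty(t))&\le0, &&\beta\in M(t).
\end{aligned}
\end{equation}
Finally, for $\theta\in[0,\infty]$ we put
\begin{equation*}
p_\theta(t)=g_{w^\theta(t)}(t,\xh_\theta(t)).
\end{equation*}

\section{Time regularity of the state estimator}

This section is devoted to the following result.

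\begin{theorem}\label{thm:reg}
Let $y\in L^2$.
\begin{enumerate}
\item If $\delta=0$ or $\TV(y)<\infty$, then $\xh_\theta\in H^1$ for all $\theta\in[0,\infty]$, and
\begin{equation*}
\|\xh_\theta\|_{H^1}^2\le c\,\big(\|x_0\|^2+\|y\|_{L^2}^2+\delta\TV(y)^2\big).
\end{equation*}
\item For arbitrary $\delta$ the family $(\xh_\theta)_{\theta\in[0,\infty]}$ is equicontinuous, and bounded in $H^\nu$ for every $\nu<\frac12$. If $y\in C^{0,\alpha}$ with $0<\alpha<1$, it is bounded in $H^\nu$ for every $\nu<\frac{1+\alpha}2$.
\item For $\theta<\infty$ the estimator $\xh_\theta$ is absolutely continuous, and almost everywhere
\begin{equation*}
\|\dxh_\theta(t)\|\le c\,\big(D+\|y(t)\|\big)+c\sqrt\theta\,\big(D^2+\delta\|y(t)\|^2\big).
\end{equation*}
Hence $\xh_\theta\in W^{1,p}$ if $y\in L^{2p}$ and $1\le p\le\infty$, and also if $\delta=0$, $y\in L^p$, and $2\le p\le\infty$. If $y$ is continuous, then $\xh_\theta\in C^1$.
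\end{enumerate}
\end{theorem}

\subsection{Bounds independent of the risk aversion}
We compare minimizers at two times. No regularity of the weights is needed for this.

\begin{lemma}\label{lem:two}
Let $s\le t$, $w,w'\in\Delta$, $x=\xi(s,w)$, $x'=\xi(t,w')$, and
\begin{equation*}
\gamma=(\V_w-\V_{w'})(t,x')+(\V_{w'}-\V_w)(s,x).
\end{equation*}
Then, with $E(s,t)=c\int_s^t\omega^2\dd\tau+c\,\delta\,(\sup\omega)\osc_{[s,t]}y$,
\begin{align}
2\lambda\|x'-x\|^2&\le\gamma+c\int_s^t\omega^2\dd\tau,\label{eq:twoA}\\
\lambda\|x'-x\|^2&\le\gamma+(t-s)\big[g_{w'}(t,x')-g_w(s,x)+E(s,t)\big].\label{eq:twoB}
\end{align}
\end{lemma}

\begin{proof}
By strong convexity both $\V_w(s,x')-\V_w(s,x)$ and $\V_{w'}(t,x)-\V_{w'}(t,x')$ are at least $\lambda\|x'-x\|^2$. Their sum equals
\begin{equation*}
\gamma+[\V_{w'}(t,x)-\V_{w'}(s,x)]-[\V_w(t,x')-\V_w(s,x')].
\end{equation*}
Consequently
\begin{equation*}
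2\lambda\|x'-x\|^2\le\gamma+\int_s^t\big[(u+g_{w'})(\tau,x)-(u+g_w)(\tau,x')\big]\dd\tau ,
\end{equation*}
and \eqref{eq:twoA} follows from \eqref{eq:b0}. By \eqref{eq:b1} the integrand is at most
\begin{equation*}
g_{w'}(\tau,x')-g_w(\tau,x)+c\,\omega(\tau)\|x'-x\| .
\end{equation*}
By \eqref{eq:b2} the first two terms together do not exceed $g_{w'}(t,x')-g_w(s,x)+E(s,t)$. The integral of the third is at most $\lambda\|x'-x\|^2+c(t-s)\int_s^t\omega^2\dd\tau$. Enlarging the constant in $E$ gives \eqref{eq:twoB}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}(i) and (ii)]
We apply Lemma~\ref{lem:two} with $w=w^\theta(s)$ and $w'=w^\theta(t)$. Then $\gamma\le0$. For $\theta=0$ this holds because $w=w'$. Otherwise it follows by adding \eqref{eq:gibbs} at the two times, whereupon the entropies cancel.

Let $0=t_0<\dots<t_l=T$. We divide \eqref{eq:twoB} by the length of the time step and sum. The values of $p_\theta$ telescope, so that
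\begin{equation*}
\lambda\sum_{i=1}^l\frac{\|\xh_\theta(t_i)-\xh_\theta(t_{i-1})\|^2}{t_i-t_{i-1}}
\le p_\theta(T)-p_\theta(0)+cD^2+c\,\delta\,(\sup\omega)\TV(y).
\end{equation*}
By \eqref{eq:b0} and $\sup\|y\|\le T^{-1/2}\|y\|_{L^2}+\TV(y)$, the right hand side is at most $c(D^2+\delta\TV(y)^2)$. We conclude as in F.~Riesz's criterion. The sum on the left is the squared $L^2$ norm of the derivative of the piecewise affine interpolant of $\xh_\theta$. By \eqref{eq:twoA} the estimators are equicontinuous, so the interpolants converge uniformly as the mesh size tends to zero. Weak compactness in $H^1$ and the bound $\|\xh_\theta(t)\|\le cD$ yield (i).

For (ii) let $m(\rho)=\int_0^{T-\rho}\|\xh_\theta(t+\rho)-\xh_\theta(t)\|^2\dd t$. The squared $H^\nu$ seminorm of $\xh_\theta$ is $2\int_0^T\rho^{-1-2\nu}m(\rho)\dd\rho$, and \eqref{eq:twoA} gives $m(\rho)\le cD^2\rho$. This proves the first claim. If $y\in C^{0,\alpha}$, then $p_\theta$ is bounded and $E(t,t+\rho)=O(\rho^\alpha)$. For $t\in[0,\rho)$ we sum \eqref{eq:twoB} over the at most $T/\rho$ intervals $[t+i\rho,t+(i+1)\rho]$ contained in $[0,T]$. The squared increments of $\xh_\theta$ sum to $O(\rho+\rho^\alpha)$, uniformly in $t$ and $\theta$. Integration over $t$ gives $m(\rho)=O(\rho^{1+\alpha})$, and the second claim follows.
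\end{proof}

\begin{remark}
Parts (i) and (ii) hold with the same constants for the minimizer of $\varrho(\V_1(t,\cdot),\dots,\V_N(t,\cdot))$, whenever $\varrho\colon\R^N\to\R$ is convex, nondecreasing in each argument, and satisfies $\varrho(X+a\mathbf 1)=\varrho(X)+a$ for $a\in\R$. This includes the conditional value at risk. Indeed, the subgradients of $\varrho$ lie in $\Delta$. By the subdifferential chain rule the minimizer $x$ equals $\xi(t,w)$ for a subgradient $w$ at $(\V_k(t,x))_k$, and the monotonicity of $\partial\varrho$ gives $\gamma\le0$.
\end{remark}

\subsection{The derivative of the entropic estimator}
Let $t\mapsto w(t)\in\Delta$ be locally absolutely continuous, and set $x(t)=\xi(t,w(t))$ and $\dot V_k=\frac{\mathrm d}{\mathrm dt}\V_k(t,x(t))$. The chain rule and differentiation of $\sum_kw_k\nabla\V_k=0$ show that almost everywhere
\begin{equation}\label{eq:diff}
\dot V_k=u+g_k+\langle\nabla\V_k,\dot x\rangle,\qquad
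\sum_k\dot w_k\nabla\V_k=-(\nabla u+\nabla g_w+2P_w\dot x).
\end{equation}
Here and below, suppressed arguments are those of the curve under consideration. For $X\in\R^N$ we write $\Var_w(X)=\min_{a\in\R}\sum_kw_k(X_k-a)^2$.

\begin{proof}[Proof of Theorem \ref{thm:reg}(iii)]
The point $\xh_\theta(t)$ is the only zero of $\sum_ke^{\theta\V_k}\nabla\V_k$, and this map has a positive definite Jacobian. By the implicit function theorem the zero depends smoothly on $\theta\in[0,\infty)$ and on the coefficients of the polynomials $\V_k(t,\cdot)$. Hence $\xh_\theta$ and $w=w^\theta$ are absolutely continuous, and they are of class $C^1$ if $y$ is continuous. Moreover
\begin{equation}\label{eq:wdot}
\dot w_k=\theta w_k\Big(\dot V_k-\sum_jw_j\dot V_j\Big).
\end{equation}
We insert this into \eqref{eq:diff}. As $\sum_kw_k\nabla\V_k=0$, the terms in the bracket that do not depend on $k$ drop out, and $u$ is one of them. With $H=2P_w+\theta\sum_kw_k\nabla\V_k\nabla\V_k^\top$ we obtain
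\begin{equation}\label{eq:der}
\dxh_\theta=-H^{-1}(\nabla u+\nabla g_w)+\zeta_\theta,\qquad \zeta_\theta=-\theta H^{-1}\sum_kw_kg_k\nabla\V_k .
\end{equation}
The first summand has norm at most $c\,\omega$. The vector $\zeta_\theta(t)$ is the minimizer of
\begin{equation}\label{eq:ridge}
\zeta\mapsto2\|\zeta\|^2_{P_w}+\theta\Var_w\big((g_k+\langle\nabla\V_k,\zeta\rangle)_k\big),
\end{equation}
because this function equals $\|\zeta\|_H^2+2\theta\sum_kw_kg_k\langle\nabla\V_k,\zeta\rangle$ up to a constant. Comparison with $\zeta=0$ gives
\begin{equation}\label{eq:zeta}
2\lambda\|\zeta_\theta\|^2\le\theta\max_kg_k^2 ,
\end{equation}
and \eqref{eq:b0} completes the proof.
\end{proof}

\subsection{The derivative of the worst case estimator}
The multipliers need be neither unique nor continuous. However, the vertices of $M(t)$ lie on finitely many regular curves, as the next lemma shows. Its proof is in Appendix~\ref{app:aux}.

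\begin{lemma}\label{lem:branch}
For each nonempty $J\subset\{1,\dots,N\}$ there are a relatively open, possibly empty, set $O_J\subset[0,T]$ and a locally absolutely continuous map $w^J\colon O_J\to\Delta$ with the following properties, where $x^J(t)=\xi(t,w^J(t))$.
\begin{enumerate}
\item The support of $w^J(t)$ is $J$, and $\V_k(t,x^J(t))$ has the same value for all $k\in J$.
\item The set $E_J=\{t\in O_J: w^J(t)\in M(t)\}$ is relatively closed in $O_J$, and $x^J=\xh_\infty$ on $E_J$.
\item For every $t$ the set $M(t)$ is the convex hull of those $w^J(t)$ for which $t\in E_J$. In particular, the sets $E_J$ cover $[0,T]$.
\end{enumerate}
\end{lemma}

We shall repeatedly use that two almost everywhere differentiable functions have the same derivative almost everywhere on the set where they coincide. The following description of $\dxh_\infty$ resembles that of directional derivatives for smooth data in \cite{Dem93}. At almost every time it requires no special choice of the multiplier.

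\begin{proposition}\label{prop:der}
Let $\delta=0$ or $\TV(y)<\infty$. For almost all $t$ and every $\beta\in M(t)$, the vector $\dxh_\infty(t)$ is the unique solution of
\begin{equation*}
\begin{gathered}
\min_{\zeta\in\R^n}\ \|\zeta\|_{P_\beta}^2+\langle\nabla u+\nabla g_\beta,\zeta\rangle\\
\text{subject to}\quad g_k+\langle\nabla\V_k,\zeta\rangle=g_j+\langle\nabla\V_j,\zeta\rangle,\quad j,k\in I(t),
\end{gathered}
\end{equation*}
with all coefficients evaluated at $(t,\xh_\infty(t))$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:reg} the functions $\V_k(t,\xh_\infty(t))$ are absolutely continuous. Those with indices $j$ and $k$ coincide on $\{t:j,k\in I(t)\}$, so $\dxh_\infty(t)$ is feasible for almost all $t$. Almost everywhere on $E_J$ we have $\dot x^J=\dxh_\infty$. There \eqref{eq:diff} and $\sum_k\dot w^J_k=0$ give
\begin{equation*}
2P_\beta\dxh_\infty+\nabla u+\nabla g_\beta\in\operatorname{span}\{\nabla\V_k-\nabla\V_j: j,k\in I(t)\}
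\end{equation*}
for $\beta=w^J(t)$. Taking convex combinations extends this to all $\beta\in M(t)$. It is the optimality condition of the stated strictly convex problem.
\end{proof}

\section{Strong continuity in the risk aversion parameter}

We begin with the pointwise behavior as $\theta\to\infty$. The facts in the next lemma are familiar from entropic smoothing \cite{Nes05} and exponential penalty methods \cite{ComSa94}. We derive them in the form needed later.

\begin{lemma}\label{lem:weights}
Let $y\in L^2$ and $t_0\in[0,T]$.
\begin{enumerate}
\item Let $\theta\in(0,\infty)$ and $\beta\in M(t_0)$. For the pairs $(t_0,\beta)$ and $(t,w^\theta(t))$, taken in their temporal order, the number $\gamma$ of Lemma~\ref{lem:two} satisfies
\begin{equation*}
\theta\gamma\le S(w^\theta(t))-S(\beta)\le\ln N .
\end{equation*}
\item For $\theta\in(0,\infty)$ we have $\max_t\|\xh_\theta(t)-\xh_\infty(t)\|^2\le\ln N/(2\lambda\theta)$.
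\item If $\theta_j\in(0,\infty]$, $\theta_j\to\infty$, and $t_j\to t_0$, then all cluster points of $w^{\theta_j}(t_j)$ lie in $M(t_0)$.
\item As $\theta\to\infty$ we have $w^\theta(t_0)\to w^\infty(t_0)$ and $p_\theta(t_0)\to p_\infty(t_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding the two inequalities in \eqref{eq:gibbs} gives (i). Together with \eqref{eq:twoA} for $s=t=t_0$ this gives (ii), and also $S(w^\theta(t_0))\ge S(w^\infty(t_0))$. In the situation of (iii) we have $\xh_{\theta_j}(t_j)\to\xh_\infty(t_0)$ by (ii) and continuity. Thus the weights of the indices outside $I(t_0)$ tend to zero, and the equation $\sum_kw_k\nabla\V_k=0$ passes to the limit. Finally, every cluster point of $w^\theta(t_0)$ lies in $M(t_0)$ and has maximal entropy in this set, which proves (iv).
\end{proof}

Theorem~\ref{thm:reg}(i) and Lemma~\ref{lem:weights}(ii) imply weak convergence in $H^1$. In fact the derivatives converge strongly, without any nondegeneracy assumption. The proof is given in Appendix~\ref{app:conv}.

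\begin{theorem}\label{thm:conv}
Assume that $\delta=0$ and $y\in L^2$, or that $y$ is absolutely continuous. Then $\theta\mapsto\xh_\theta$ is continuous from $[0,\infty]$ to $H^1$. In particular,
\begin{equation*}
\lim_{\theta\to0}\|\xh_\theta-\xh_0\|_{H^1}=0,\qquad \lim_{\theta\to\infty}\|\xh_\theta-\xh_\infty\|_{H^1}=0 .
\end{equation*}
\end{theorem}

\section{Examples}

We now show that the preceding results are sharp. In both examples $T=1$, $x_0=0$, $B=0$, $\Gamma=\Id$, and $R=\Id$. Only one matrix is uncertain, so the parameter sets have the product form used in \cite{KunSc25}. The interpretation of $\V_k$ as a minimal energy gives
\begin{equation}\label{eq:ex}
\V_k(t,x)=\|e^{-tA_k}x\|^2+\int_0^t\|y(s)-Ce^{(s-t)A_k}x\|^2_{Q_k^{-1}}\dd s .
\end{equation}

\subsection{Rotation with uncertain angular velocity}

\begin{proposition}\label{prop:ex1}
There are a system with $N=3$ and $\delta=0$ and an output $y\in C^\infty([0,1];\R^4)$ such that $\xh_\infty\notin C^{0,\alpha}$ for every $\alpha>\frac12$. In particular, $\xh_\infty\notin W^{1,p}$ for every $p>2$. For this output neither exponent in the estimates
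\begin{equation*}
\|\dxh_\theta\|_{L^\infty}=O(\theta^{1/2}),\qquad\|\xh_\theta-\xh_\infty\|_{L^\infty}=O(\theta^{-1/2}),\qquad\theta\to\infty,
\end{equation*}
can be improved.
\end{proposition}

\begin{proof}
Write $x=(x_1,x_2)\in\R^2\times\R^2$ and $\Omega x=(-x_2,x_1)$. Let $C=Q=\Id$, and let $A$ take the values $0$, $\Omega$, and $-\Omega$. These matrices are skew-symmetric, so \eqref{eq:ex} becomes
\begin{equation*}
\V_k(t,x)=(1+t)\|x\|^2-2\langle b_k(t),x\rangle+\int_0^t\|y\|^2\dd s,
\end{equation*}
where $\dot b_k=A_kb_k+y$ and $b_k(0)=0$. Let $f\in C^\infty([0,1];\R^2)$ vanish to infinite order at $0$, and set $y=(f'''+f',0)$. Then the three functions $b_k$ are $(f''+f,0)$ and $(f'',\pm f')$. The maximum of the energies is even in $x_2$. Hence $\xh_\infty=(X,0)$, where $X(t)$ minimizes
\begin{equation*}
x_1\mapsto(1+t)\|x_1\|^2-2\langle f'',x_1\rangle+2\max\{0,-\langle f,x_1\rangle\}.
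\end{equation*}
It follows that
\begin{equation}\label{eq:cases}
(1+t)X=\begin{cases}f''&\text{if }\langle f,f''\rangle\ge0,\\ f''+f&\text{if }\langle f,f''+f\rangle\le0.\end{cases}
\end{equation}
Choose $\chi\in C_c^\infty(-\frac14,\frac14)$ equal to $1$ on $[-\frac18,\frac18]$, put $t_j=2^{-j}$, $h_j=e^{-j^2}$, $\varepsilon_j=e^{-j^3}$, and define
\begin{equation*}
f(t)=\sum_{j\ge2}\chi(2^jt-1)\,\big(h_j(e^{t-t_j}-1),\ \varepsilon_j\big).
\end{equation*}
The supports are disjoint and $2^{lj}h_j\to0$ for each $l$, so $f$ is admissible. At $t_j$ we have $f=(0,\varepsilon_j)$ and $f''=(h_j,0)$. By \eqref{eq:cases} the second component of $X(t_j)$ vanishes. Let $d_j=4\varepsilon_j^2/h_j^2$. For large $j$ we have $d_j<2^{-j}/8$, and at time $t_j-d_j$
\begin{equation*}
\langle f,f''+f\rangle=\varepsilon_j^2-h_j^2(1-e^{-d_j})(2e^{-d_j}-1)=(-3+o(1))\,\varepsilon_j^2<0 .
\end{equation*}
Thus the second component of $X(t_j-d_j)$ is at least $\varepsilon_j/2$. For $\alpha>\frac12$,
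\begin{equation*}
\varepsilon_jd_j^{-\alpha}=4^{-\alpha}\exp\big((2\alpha-1)j^3-2\alpha j^2\big)\to\infty,
\end{equation*}
so $\xh_\infty\notin C^{0,\alpha}$. The second claim follows from $W^{1,p}\subset C^{0,1-1/p}$.

Suppose that $\|\dxh_\theta\|_{L^\infty}=O(\theta^a)$ and $\|\xh_\theta-\xh_\infty\|_{L^\infty}=O(\theta^{-b})$ with $a\ge0$ and $b>0$. Taking $\theta=|t-s|^{-1/(a+b)}$ shows that $\xh_\infty$ is H\"older continuous with exponent $b/(a+b)$. Therefore $b\le a$. Since $a=\frac12$ and $b=\frac12$ are admissible by Theorem~\ref{thm:reg}(iii) and Lemma~\ref{lem:weights}(ii), both are optimal.
\end{proof}

\subsection{Constant state with uncertain output covariance}

\begin{proposition}\label{prop:ex2}
There is a system with $n=1$ and $N=2$, in which only $Q$ is uncertain, with the following properties.
\begin{enumerate}
\item For each $\alpha\in(0,1)$ there is $y\in C^{0,\alpha}$ such that $\xh_\infty$ has infinite variation and $\xh_\infty\notin H^\nu$ for $\frac{1+\alpha}2<\nu<1$. Moreover $\|\dxh_\theta\|_{L^1}\to\infty$ as $\theta\to\infty$.
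\item For each $p\in(1,\infty)$ there is $y\in\bigcap_{q<2p}L^q$ such that $\xh_\theta\notin W^{1,p}$ for every $\theta\in(0,\infty)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $A=0$ and $C=(1,0,0,0)^\top$. Define two positive definite matrices by $\|\mu\|^2_{Q_\pm^{-1}}=\|\mu\|^2\pm(\mu_1\mu_2+\mu_3\mu_4)$. For outputs with $y_1=0$, formula \eqref{eq:ex} reads
\begin{equation*}
\V_\pm(t,x)=(1+t)x^2+\int_0^t\|y\|^2\dd s\pm(a(t)-b(t)x),
\end{equation*}
where $a(t)=\int_0^ty_3y_4\dd s$ and $b(t)=\int_0^ty_2\dd s$.

For (i) let $\psi(t)=e^{1/t}$ and
\begin{equation*}
b=t^2\psi^{-(1+\alpha)/2},\qquad a=\tfrac14b^2\sin\psi,\qquad y=(0,b',1,a'),
\end{equation*}
with $a(0)=b(0)=0$. Then $b\in C^\infty([0,1])$, and $|a'|\le K\psi^{-\alpha}$ and $|a''|\le K\psi^{1-\alpha}$ for some $K$. Let $0\le s<t\le1$. If $t-s\ge1/\psi(t)$, the first bound gives $|a'(t)-a'(s)|\le2K(t-s)^\alpha$. Otherwise $s\ge t/2$ and $1/s-1/t\le2t^{-2}e^{-1/t}\le2$. Then $\psi\le e^2\psi(t)$ on $[s,t]$, and the second bound gives $|a'(t)-a'(s)|\le e^2K(t-s)^\alpha$. Hence $y\in C^{0,\alpha}$.

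For $t>0$ the subdifferential of $\max_\pm\V_\pm(t,\cdot)$ at $a/b$ is $2(1+t)a/b+[-b,b]$. It contains zero because $|a|\le b^2/4$. Thus $\xh_\infty=\frac14b\sin\psi$. The times $t_j=1/\ln(\pi(j+\frac12))$, $j\ge2$, satisfy $t_j-t_{j+1}\le1/j$ and, with some $K'>0$,
\begin{equation*}
|\xh_\infty(t_j)-\xh_\infty(t_{j+1})|\ge K'j^{-(1+\alpha)/2}(\ln j)^{-2}.
\end{equation*}
These increments are not summable. Since the total variation is lower semicontinuous under pointwise convergence, also $\|\dxh_\theta\|_{L^1}\to\infty$. For $\frac12<\nu<1$ the embedding $H^\nu(0,1)\subset C([0,1])$, the Poincar\'e inequality, and scaling give
\begin{equation*}
|f(t)-f(s)|^2\le K_\nu(t-s)^{2\nu-1}[f]^2_{H^\nu(s,t)}
\end{equation*}
for continuous $f$, where $[\,\cdot\,]$ is the seminorm. Summing over the intervals $(t_{j+1},t_j)$, we see that $[\xh_\infty]^2_{H^\nu(0,1)}$ is at least a positive multiple of $\sum_jj^{2\nu-2-\alpha}(\ln j)^{-4}$. This series diverges for $\nu>\frac{1+\alpha}2$.

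For (ii) take $y=(0,1,f,f)$ with $f(t)=(1-t)^{-1/(2p)}$. The optimality condition is $2(1+t)\xh_\theta=t\tanh(\theta(a-t\xh_\theta))$, that is,
\begin{equation*}
a=t\xh_\theta+\theta^{-1}\operatorname{artanh}\big(2(1+t)\xh_\theta/t\big).
\end{equation*}
On $[\frac12,1]$ the argument of $\operatorname{artanh}$ stays in a compact subset of $(-1,1)$. Hence $\xh_\theta\in W^{1,p}$ would imply $a'=f^2\in L^p(\frac12,1)$, which is false.
\end{proof}

\section{Conclusion}

For known output covariance the risk averse estimators form a continuous curve in $H^1$, from the risk neutral to the worst case design, and they satisfy \eqref{eq:intro}. Two questions remain open for uncertain output covariance. One is whether Theorem~\ref{thm:conv} extends to all outputs of bounded variation. The other concerns the endpoint exponents in Theorem~\ref{thm:reg}(ii).

\appendix
\section{Technical proofs}

\subsection{Auxiliary results}\label{app:aux}

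\begin{proof}[Proof of Lemma \ref{lem:basic}]
We omit the index $k$ where possible. By \eqref{eq:KF},
\begin{equation*}
\dot P=-A^\top P-PA-PBRB^\top P+C^\top Q^{-1}C .
\end{equation*}
With $e=x-z$ we have $\nabla\V=2Pe$ and
\begin{equation*}
\begin{aligned}
\partial_t\V&=\langle e,\dot Pe\rangle-2\langle Pe,\dot z\rangle+\|y-Cz\|_{Q^{-1}}^2\\
&=-2\langle Pe,Ax\rangle-\|B^\top Pe\|_R^2+\|y-Cz-Ce\|^2_{Q^{-1}}=u+g_k .
\end{aligned}
\end{equation*}
In the equations for $\Pi$ and $P$ the quadratic terms are negative semidefinite. Dropping them in the variation of constants formula gives $\Pi\le c\,\Id$ and $P\le c\,\Id$. Hence $P\ge\lambda\Id$ and $\|\dot P\|\le c$. Gronwall's lemma yields $\|z\|\le cD$, and therefore $\|\dot z\|\le c\,\omega$ and $\|\xi(t,w)\|\le cD$. The last bound defines $\mathcal B$.

On $\mathcal B$ we now have $\|\nabla\V\|\le cD$, $\|\nabla^2\V\|\le c$, and $\|\partial_t\nabla\V\|\le c\,\omega$. The sum of the first two terms of $g_k$ is thus bounded by $cD^2$, its gradient by $cD$, and its time derivative by $cD\omega\le c\,\omega^2$. The bounds for $u$ and for the third term of $g_k$ follow from $\|y(t)-Cx\|\le c\,\omega(t)$.
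\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:branch}]
Let $O_J$ be the set of times at which the system
\begin{equation}\label{eq:branch}
\sum_{k\in J}w_k\nabla\V_k(t,x)=0,\qquad\sum_{k\in J}w_k=1,\qquad\V_k(t,x)=a\quad(k\in J)
\end{equation}
has a solution $(x,w,a)$ with positive $w_k$ and affinely independent $\nabla\V_k(t,x)$, $k\in J$. Such a solution is unique, because $x$ minimizes $\max_{k\in J}\V_k(t,\cdot)$ and $w$ is then determined by affine independence. We extend $w$ by zero and call it $w^J(t)$. Then (i) holds.

An element $(\tilde x,\tilde w,\tilde a)$ of the kernel of the Jacobian of \eqref{eq:branch} satisfies
\begin{equation*}
2P_w\tilde x+\sum_{k\in J}\tilde w_k\nabla\V_k=0,\qquad\sum_{k\in J}\tilde w_k=0,\qquad\langle\nabla\V_k,\tilde x\rangle=\tilde a\quad(k\in J).
\end{equation*}
Testing the first equation with $\tilde x$ gives $\tilde x=0$. Then $\tilde a=0$, and $\tilde w=0$ by affine independence. By the implicit function theorem the solution is locally a smooth function of the coefficients of the $\V_k(t,\cdot)$. Positivity and affine independence persist under small perturbations. Hence $O_J$ is relatively open and $w^J$ is locally absolutely continuous.

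We have $w^J(t)\in M(t)$ if and only if $x^J(t)=\xh_\infty(t)$ and $J\subset I(t)$. Both conditions are closed since $\xh_\infty$ is continuous, which proves (ii). Finally, let $\beta$ be a vertex of $M(t)$ with support $J$. An affine dependence $\tilde w\ne0$ among the vectors $\nabla\V_k(t,\xh_\infty(t))$, $k\in J$, would give $\beta\pm\varepsilon\tilde w\in M(t)$ for small $\varepsilon$, which is impossible. Hence $t\in E_J$ and $\beta=w^J(t)$, and (iii) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}

We bound the failure of strong convergence by the increments of a monotone function, show that this function increases only by jumps, and then exclude concentration at single times. The hypotheses of Theorem~\ref{thm:conv} are in force throughout. They imply that each $g_k$ is a polynomial in $x$ with absolutely continuous coefficients. Define
\begin{equation*}
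\Phi_k(t,x,\zeta)=\partial_tg_k(t,x)+\langle\nabla u(t,x)+2\nabla g_k(t,x),\zeta\rangle+2\|\zeta\|^2_{P_k(t)}
\end{equation*}
and $\ell=c\,(\omega^2+\delta\,(\sup\omega)\|\dot y\|)\in L^1$. For $c$ large enough, Lemma~\ref{lem:basic} and Young's inequality give
\begin{equation*}
E(s,t)\le\int_s^t\ell\dd\tau,\qquad|\partial_tg_k(t,x)|\le\ell(t),\qquad\Phi_k(t,x,\zeta)\ge\lambda\|\zeta\|^2-\ell(t),
\end{equation*}
the last two for almost all $t$ and all $x\in\mathcal B$.

For a curve $w$ as in \eqref{eq:diff}, that formula and $\sum_k\dot w_k=0$ yield
\begin{equation*}
\sum_k\dot w_kg_k=\sum_k\dot w_k\dot V_k+\langle\nabla u+\nabla g_w+2P_w\dot x,\dot x\rangle .
\end{equation*}
Adding $\sum_kw_k(\partial_tg_k+\langle\nabla g_k,\dot x\rangle)$ we arrive at
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dt}\,g_{w(t)}(t,x(t))=\Phi_{w(t)}(t,x,\dot x)+\sum_k\dot w_k\dot V_k .
\end{equation}
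For $w=w^J$ the last sum vanishes by Lemma~\ref{lem:branch}(i). For $w=w^\theta$ with $\theta<\infty$ it equals $\theta\Var_w((\dot V_k)_k)\ge0$ by \eqref{eq:wdot}. Hence for $\theta<\infty$ and $a\le b$,
\begin{equation}\label{eq:local}
p_\theta(b)-p_\theta(a)\ge\int_a^b\Phi_{w^\theta}(t,\xh_\theta,\dxh_\theta)\dd t\ge\int_a^b\big(\lambda\|\dxh_\theta\|^2-\ell\big)\dd t .
\end{equation}

Let $p^+(t)$ and $p^-(t)$ be the maximum and the minimum of $g_\beta(t,\xh_\infty(t))$ over $\beta\in M(t)$. Set
\begin{equation*}
\varphi(t)=\Phi_{w^\infty(t)}(t,\xh_\infty(t),\dxh_\infty(t)),\qquad h(t)=p_\infty(t)-\int_0^t\varphi\dd\tau .
\end{equation*}
The function $\varphi$ is measurable by Lemma~\ref{lem:weights}(iv) and integrable by Theorem~\ref{thm:reg}(i).

\begin{lemma}\label{lem:defect}
For $0\le a\le b\le T$,
\begin{equation}\label{eq:defect}
2\lambda\limsup_{\theta\to\infty}\int_a^b\|\dxh_\theta-\dxh_\infty\|^2\dd t\le h(b)-h(a).
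\end{equation}
In particular $h$ is nondecreasing. Moreover $h(T)-h(0)$ is the sum of the jumps $h(t+)-h(t-)$, where $h(0-)=h(0)$ and $h(T+)=h(T)$.
\end{lemma}

\begin{proof}
Let $e_\theta=\dxh_\theta-\dxh_\infty$, which tends to zero weakly in $L^2$. Expanding the quadratic term gives
\begin{equation*}
\Phi_{w^\theta}(t,\xh_\theta,\dxh_\theta)\ge\Phi_{w^\theta}(t,\xh_\theta,\dxh_\infty)+\langle q_\theta,e_\theta\rangle+2\lambda\|e_\theta\|^2,
\end{equation*}
where $q_\theta=(\nabla u+2\nabla g_{w^\theta})(t,\xh_\theta)+4P_{w^\theta}\dxh_\infty$. By Lemma~\ref{lem:weights} and dominated convergence, the first term on the right tends to $\varphi$ in $L^1$, and $q_\theta$ converges strongly in $L^2$. Passing to the limit in the first inequality of \eqref{eq:local} proves \eqref{eq:defect}.

We next show that the range of $h$ is a null set. For $s<t$ and weights in $M(s)$ and $M(t)$ we have $\gamma\le0$ by \eqref{eq:gibbs}. So \eqref{eq:twoB} gives $p^+(s)\le p^-(t)+\int_s^t\ell\dd\tau$. The open intervals $(p^-(t),p^+(t))+\int_0^t\ell\dd\tau$ are therefore pairwise disjoint, and $Z=\{t:p^-(t)<p^+(t)\}$ is countable. On $E_J\setminus Z$ the function $h$ coincides with
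\begin{equation*}
h^J(t)=g_{w^J(t)}(t,x^J(t))-\int_0^t\varphi\dd\tau ,
\end{equation*}
which is locally absolutely continuous on $O_J$. Being monotone, $h$ is differentiable almost everywhere. Thus \eqref{eq:energy} yields
\begin{equation*}
\dot h(t)=\dot h^J(t)=\Phi_{w^J(t)}(t,\xh_\infty(t),\dxh_\infty(t))-\varphi(t)\qquad\text{for almost all }t\in E_J .
\end{equation*}
By Lemma~\ref{lem:branch}(iii), $w^\infty(t)$ is a convex combination of the $w^J(t)$ with $t\in E_J$. The same combination of these identities gives $\dot h(t)=\varphi(t)-\varphi(t)=0$ for almost all $t$. Consequently $\dot h^J=0$ almost everywhere on $E_J$.

For a locally absolutely continuous real function $f$ and a measurable set $F$, the outer measure of $f(F)$ is at most $\int_F|\dot f|\dd t$. Hence $h([0,T])\subset h(Z)\cup\bigcup_Jh^J(E_J)$ is a null set. The interval $[h(0),h(T)]$ is the union of this null set and the countably many nondegenerate intervals $[h(t-),h(t+)]$, whose interiors are disjoint. This proves the last assertion.
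\end{proof}

\begin{lemma}\label{lem:window}
For all $t_0\in[0,T]$ and $K>0$,
\begin{equation*}
\lim_{\theta\to\infty}\int_{\{t\in[0,T]:\,|t-t_0|\le K/\theta\}}\|\dxh_\theta\|^2\dd t=0 .
\end{equation*}
\end{lemma}

\begin{proof}
The first summand in \eqref{eq:der} is bounded by $c\,\omega\in L^2$ and does not contribute. It therefore suffices to prove the following: if $\theta_j\to\infty$ and $|t_j-t_0|\le K/\theta_j$, then $\zeta_j=\zeta_{\theta_j}(t_j)$ satisfies $\|\zeta_j\|^2/\theta_j\to0$ along a subsequence.

By Lemma~\ref{lem:weights}(iii) we may assume that $\beta^j=w^{\theta_j}(t_j)$ converges to some $\beta\in M(t_0)$. Write $x_j=\xh_{\theta_j}(t_j)$ and $\bar x=\xh_\infty(t_0)$, so that $x_j\to\bar x$. We apply \eqref{eq:twoB} and Lemma~\ref{lem:weights}(i) with this particular $\beta$ and find
\begin{equation*}
\lambda\theta_j\|x_j-\bar x\|^2\le S(\beta^j)-S(\beta)+K\,|g_{\beta^j}(t_j,x_j)-g_\beta(t_0,\bar x)|+K\Big|\int_{t_0}^{t_j}\ell\dd t\Big|\to0 .
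\end{equation*}
The Cauchy--Schwarz inequality gives $\int_{t_0}^{t_j}\omega\dd t=o(\theta_j^{-1/2})$. Since $\|\partial_t\nabla\V_k\|\le c\,\omega$ on $\mathcal B$, it follows that
\begin{equation}\label{eq:small}
\nabla\V_k(t_j,x_j)-\nabla\V_k(t_0,\bar x)=o(\theta_j^{-1/2}).
\end{equation}
Define affine maps from $\R^n$ to $\R^N$ by
\begin{equation*}
\begin{aligned}
L_j(\zeta)&=\big(g_k(t_j,x_j)+\langle\nabla\V_k(t_j,x_j),\zeta\rangle\big)_k,\\
L(\zeta)&=\big(g_k(t_0,\bar x)+\langle\nabla\V_k(t_0,\bar x),\zeta\rangle\big)_k,
\end{aligned}
\end{equation*}
and let $m_*=\inf_\zeta\Var_\beta(L(\zeta))$. By \eqref{eq:zeta} we have $\zeta_j=O(\theta_j^{1/2})$, so \eqref{eq:small} implies $L_j(\zeta_j)-L(\zeta_j)\to0$. The numbers $\tau_j=\min\{\beta^j_k/\beta_k:\beta_k>0\}$ tend to one, and $\Var_{\beta^j}\ge\tau_j\Var_\beta$. As $\Var_\beta^{1/2}$ is a seminorm, we conclude that
\begin{equation*}
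\liminf_{j\to\infty}\Var_{\beta^j}(L_j(\zeta_j))\ge m_* .
\end{equation*}
On the other hand $\zeta_j$ minimizes \eqref{eq:ridge}. For each fixed $\zeta$ this gives
\begin{equation*}
\frac{2\lambda\|\zeta_j\|^2}{\theta_j}+\Var_{\beta^j}(L_j(\zeta_j))\le\frac{c\|\zeta\|^2}{\theta_j}+\Var_{\beta^j}(L_j(\zeta))\to\Var_\beta(L(\zeta)).
\end{equation*}
Taking the infimum over $\zeta$ shows that $\|\zeta_j\|^2/\theta_j\to0$.
\end{proof}

\begin{lemma}\label{lem:atom}
For every $t_0\in[0,T]$,
\begin{equation*}
\lim_{\rho\to0}\ \limsup_{\theta\to\infty}\int_{\{t\in[0,T]:\,|t-t_0|\le\rho\}}\|\dxh_\theta\|^2\dd t=0 .
\end{equation*}
\end{lemma}

\begin{proof}
Let $t_0<t_0+\rho\le T$, $K>0$, and $\theta>K/\rho$. Put $a=t_0+K/\theta$. We apply \eqref{eq:twoB} and Lemma~\ref{lem:weights}(i) to $(t_0,\beta)$ and $(a,w^\theta(a))$, where $\beta\in M(t_0)$ realizes $p^+(t_0)$. This yields
\begin{equation*}
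p_\theta(a)\ge p^+(t_0)-\frac{\ln N}K-\int_{t_0}^a\ell\dd t .
\end{equation*}
Using Lemma~\ref{lem:window} on $[t_0,a]$ and \eqref{eq:local} on $[a,t_0+\rho]$, we get
\begin{equation*}
\lambda\limsup_{\theta\to\infty}\int_{t_0}^{t_0+\rho}\|\dxh_\theta\|^2\dd t\le p_\infty(t_0+\rho)-p^+(t_0)+\frac{\ln N}K+\int_{t_0}^{t_0+\rho}\ell\dd t .
\end{equation*}
Lemma~\ref{lem:weights}(iii) with $\theta_j=\infty$ shows that the cluster points of $p_\infty(t)$ as $t\to t_0$ lie in $[p^-(t_0),p^+(t_0)]$. Letting $K\to\infty$ and then $\rho\to0$ proves the claim to the right of $t_0$. To the left of $t_0$ we take $a=t_0-K/\theta$ and obtain $p_\theta(a)\le p^-(t_0)+K^{-1}\ln N+\int_a^{t_0}\ell\dd t$. The same steps lead to the upper bound
\begin{equation*}
p^-(t_0)-p_\infty(t_0-\rho)+\frac{\ln N}K+\int_{t_0-\rho}^{t_0}\ell\dd t,
\end{equation*}
and we conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
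For fixed $t$ the right hand side of \eqref{eq:der} is continuous in $\theta\in[0,\infty)$. For $\theta$ in a bounded set it is dominated by a fixed $L^2$ function, by Theorem~\ref{thm:reg}(iii) and the boundedness of $\delta\|y\|^2$. Together with the continuity and boundedness of $\theta\mapsto\xh_\theta(t)$, dominated convergence gives continuity in $H^1$ on $[0,\infty)$.

To treat $\theta\to\infty$, let $\varepsilon>0$. By Lemma~\ref{lem:defect} there are distinct times $t_1,\dots,t_l$ at which the jumps of $h$ sum to at least $h(T)-h(0)-\varepsilon$. For small $\rho$ the sets $U_i=(t_i-\rho,t_i+\rho)\cap[0,T]$ are disjoint. The rest of $[0,T]$ consists of finitely many closed intervals, over which the increments of $h$ sum to at most $\varepsilon$. From \eqref{eq:defect} we obtain
\begin{equation*}
\limsup_{\theta\to\infty}\|\dxh_\theta-\dxh_\infty\|_{L^2}^2\le\frac\varepsilon{2\lambda}+2\sum_{i=1}^l\limsup_{\theta\to\infty}\int_{U_i}\big(\|\dxh_\theta\|^2+\|\dxh_\infty\|^2\big)\dd t .
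\end{equation*}
By Lemma~\ref{lem:atom} the sum tends to zero as $\rho\to0$. Since $\varepsilon$ was arbitrary, the derivatives converge in $L^2$. The estimators themselves converge uniformly by Lemma~\ref{lem:weights}(ii).
\end{proof}

\end{document}
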